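# THE OPTIMAL LIST SIZE FOR BLOWING UP A GROUP TESTING DECODER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The strong converse of Tan and Atia blows up an unreliable decoder for $T$ tests into a reliable list of size $\exp(O(T^{3/4}\log T))$. We determine how short the list can be when $(1+\eta)T$ tests are available. For i.i.d. pools and any memoryless noise, the error probability can be reduced from $\varepsilon$ to $\varepsilon'$ with a list of size $T^r$, where

$$r=(1+o(1))\,\frac{(\Phi^{-1}(\varepsilon)-\Phi^{-1}(\varepsilon'))^2}{4\eta}$$

as $T\to\infty$ and then $\eta\to0$, and $\Phi$ is the standard normal distribution function. Each entry costs one call to the original decoder. An example shows that this exponent is optimal in the worst case over designs, even with unlimited computation. As a consequence, a strong converse holds for polynomial-time decoders wherever maximum-likelihood decoding is reliable, provided that pools can be sampled and likelihoods compared efficiently.

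***Index Terms*— Noisy group testing, Strong converse, Blowing-up lemma, List decoding, Computational thresholds**

## 1. INTRODUCTION

In group testing [1, 2], a small set of defective items is to be identified from tests on pools of items. Tan and Atia [3] strengthened the converse of Atia and Saligrama [4] in two steps. They first use the blowing-up lemma [5, 6] to turn a decoder that is occasionally right into a list that nearly always contains the defective set. They then apply Fano's inequality to the list. We ask how far the first step can be improved. The answer matters for computation, since only a short and constructible list says anything about efficient decoders.

**Related Work:** Sharper strong converses were obtained by Johnson [7] and by Scarlett and Cevher [8]. Chen and Scarlett [9] found the exact threshold of the Bernoulli design under symmetric noise. These results concern decoders with unlimited computation. There is evidence, already in the noiseless case, that efficient decoders need a constant factor more tests under this design [10].

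The blowing-up method was improved by Liu, van Handel and Verdú [11], whose smoothing argument has overhead $\exp(O(\sqrt T))$. Etesami, Mahloujifar and Mahmoody [12] gave a polynomial-time blowing-up lemma. It needs a sampler for the underlying measure, which here depends on the unknown defective set. Neither method uses extra tests, although a first-order converse concedes a factor $1+\eta$ in any case.

Running a decoder on independent batches [13] reduces its error, but at least doubles the number of tests. Success amplification is also known for particular problems such as planted clique [14]. Closest in aim is the work of Nagda and Wein [15], who amplify tests in Gaussian models at the cost of a factor $1+\eta$ in signal strength. Gaussian noise can be generated without knowing the signal, whereas a fresh group test cannot.

**Main Contributions:** For i.i.d. pools, we show that any fixed fraction $\eta$ of extra tests makes the list polynomial in size and computable from the decoder. We determine the worst-case exponent as $\eta\to0$, including its constant, for every fixed pair of error probabilities. We deduce a strong converse for polynomial-time decoders. In the setting of [9], for example, the number of tests they need is independent of the allowed error probability to first order. To our knowledge these results are new.

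Our procedure erases a few tests and forges a few others. Forging was suggested by the principle of Friedgut and Bourgain [16] that a coarse threshold is caused by configurations of bounded size.

**Paper Outline:** Section 2 gives the model, the procedure and two blowing-up lemmas. Section 3 states the results and Section 4 proves them. Section 5 treats other models, and Section 6 concludes.

## 2. PROBLEM SETUP AND BLOWING-UP LEMMAS

### 2.1. The Group Testing Problem

The defective set $\mathcal K\subset[N]$ has size $K$. A *test* is a pair $Z=(X,Y)$. The pool $X\in\{0,1\}^N$ has an exchangeable law $P_X$, such as that of i.i.d. Bernoulli entries. The outcome $Y\in\{0,1\}$ is drawn from an arbitrary channel whose input is the number of defectives in the pool. Given $\mathcal K$, the tests are i.i.d. with a law $P_{\mathcal K}$. A *model* consists of $N$, $K$, $P_X$ and the channel.

Let $Q$ be the law of a pool from $P_X$ together with an independent fair bit. Then $P_{\mathcal K}\le2Q$, and $Q$ can be sampled without knowing $\mathcal K$.

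### 2.2. Error Probabilities

A *decoder* $g$ is a possibly randomized map from $T$ tests to subsets of $[N]$. Let $\lambda_{\mathcal K}(g)$ be its error probability when $\mathcal K$ is the defective set, and let $\lambda_{\rm ave}(g)$ be the average over $\mathcal K$. Relabeling the items at random before decoding makes $\lambda_{\mathcal K}(g)=\lambda_{\rm ave}(g)$ for every $\mathcal K$. We assume this has been done for the decoder to be blown up.

Let $\lambda^*(n)$ be the least average error probability with $n$ tests, which maximum-likelihood (ML) decoding attains. A *list decoder* of size $L$ outputs at most $L$ sets, and *misses* if $\mathcal K$ is not among them.

### 2.3. Blowing Up by Erasing and Forging

We are given $n>T$ tests and a parameter $\kappa\in[\frac12,1)$. Put $\bar\kappa:=1-\kappa$. One *round* runs as follows.

1. Keep each test independently with probability $\kappa$.
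2. Independently replace each test that was not kept by a draw from $Q$ with probability $1/n$, and erase it otherwise.
3. If at least $T$ tests remain, apply $g$ to the first $T$ and record its answer.

The *erase-and-forge list* of size $L$ consists of the answers from $L$ independent rounds on the same $n$ tests.

We analyze this in a general setting. Let $P\le BQ$ be probability measures on a standard Borel space $\Omega$. Put $\Omega_*:=\Omega\cup\{*\}$, where $*$ denotes an erasure, and define

$$P_*:=\kappa P+\bar\kappa\delta_*,\qquad R_0:=(1-\tfrac1n)\delta_*+\tfrac1nQ,\qquad M(\cdot|z):=\kappa\delta_z+\bar\kappa R_0. \tag{1}$$

We write $P(h)$ for $\int h\,dP$, and use superscripts for products. For measurable $f:\Omega_*^n\to[0,1]$, let

$$G(z):=\int f(v)\,M^n(dv|z),\qquad z\in\Omega^n. \tag{2}$$

**Lemma 1 (Polynomial Blowing-Up).** *Let $n\ge28$ and $\alpha,\gamma\in(0,1)$. If $P_*^n(f)\ge\alpha$, then*

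$$P^n\left[G\ge\tfrac14(nB/\bar\kappa)^{-r}\right]\ge1-\gamma,\qquad r:=\frac{2\ln(1/(\alpha\gamma))}{\ln(1/\kappa)}. \tag{3}$$

For the sharp form, put $\beta:=1/\kappa-1$ and $\Psi(x,e):=\Phi(\Phi^{-1}(x)+\sqrt e)$.

**Lemma 2 (Sharp Blowing-Up).** *Let $\alpha,\xi\in(0,1)$ and $D>0$. There is $C=C(\alpha,\xi,D)$ with the following property. If $0<\beta_0\le\beta\le1$, $n\ge n_0(\alpha,\xi,D,\beta_0)$ and $P_*^n(f)\ge\alpha$, then*

$$P^n\left[G\ge(nB)^{-r}\right]\ge\Psi(\alpha,D^2)-\xi,\qquad r:=\frac{D^2}{4\beta}+\frac C{\sqrt\beta}. \tag{4}$$

## 3. MAIN RESULTS

**Theorem 3 (Non-Asymptotic List Size).** *Let $\varepsilon,\varepsilon'\in(0,1)$ and $28\le T<n\le2T$. In any model, let $g$ be a decoder for $T$ tests with $\lambda_{\rm ave}(g)\le\varepsilon$. The erase-and-forge list with $\kappa=T/n$ misses with probability at most $\varepsilon'$ whenever*

$$L\ge4\ln(2/\varepsilon')\,(2n^2)^r,\qquad r:=\frac2{\ln(n/T)}\ln\frac4{(1-\varepsilon)\varepsilon'}. \tag{5}$$

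In the next two theorems, $0<\varepsilon'<\varepsilon<1$ and $\zeta\in(0,1)$ are fixed, and

$$\Delta:=\Phi^{-1}(\varepsilon)-\Phi^{-1}(\varepsilon'),\qquad n:=\lceil(1+\eta)T\rceil.$$

**Theorem 4 (Sharp Upper Bound).** *For every sufficiently small $\eta>0$ there is $T_0$ such that the following holds for all $T\ge T_0$ and all models. If $g$ is a decoder for $T$ tests with $\lambda_{\rm ave}(g)\le\varepsilon$, then the erase-and-forge list with $\kappa=(T+T^{2/3})/n$ misses with probability at most $\varepsilon'$ whenever*

$$L\ge T^{(1+\zeta)\Delta^2/(4\eta)}. \tag{6}$$

The matching example uses the *additive noise* channel of [4]. A pool containing a defective is always positive, and any other pool is positive with probability $\rho$.

**Theorem 5 (Matching Lower Bound).** *Fix $K\ge1$ and $\rho\in[0,1)$. For every sufficiently small $\eta>0$ and then all sufficiently large $T$, there is an additive noise model with i.i.d. Bernoulli pool entries in which:*

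*(a) a linear-time decoder for $T$ tests has error probability at most $\varepsilon$;*

*(b) every list decoder for $n$ tests with average miss probability at most $\varepsilon'$ has size*

$$L\ge T^{(1-\zeta)\Delta^2/(4\eta)}. \tag{7}$$

Now consider a sequence of models indexed by $N$. Decoders know the model parameters, and *efficient* means running in randomized time polynomial in $NT$.

**Corollary 6 (Strong Converse for Efficient Decoders).** *Suppose that pools can be sampled, and the likelihoods of two sets compared, efficiently. Let $T\to\infty$ and $(1+\eta)T\le n\le2T$ for a fixed $\eta>0$.*

*(a) Fix $\varepsilon,\varepsilon'\in(0,1)$. Every efficient decoder $g$ for $T$ tests yields an efficient decoder $g'$ for $n$ tests such that, for all large $N$,*

$$\lambda_{\rm ave}(g)\le\varepsilon\quad\Longrightarrow\quad\lambda_{\rm ave}(g')\le\varepsilon'+\lambda^*(n). \tag{8}$$

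*(b) Suppose that $\lambda^*(n)\to0$, and that for some $\varepsilon_0>0$ every efficient decoder for $n$ tests has $\liminf\lambda_{\rm ave}\ge\varepsilon_0$. Then every efficient decoder for $T$ tests has $\lambda_{\rm ave}\to1$.*

To apply this, we recall the following result.

**Theorem CS (Theorems 1.1 and 1.2 in [9]).** *Fix $\vartheta\in(0,1)$, $\nu>0$ and $\rho\in(0,\frac12)$. Let $K=\Theta(N^\vartheta)$, let the pool entries be i.i.d. Bernoulli$(\nu/K)$, and let each noiseless outcome be flipped with probability $\rho$. There is $c^*>0$ such that $\lambda^*(\lceil cK\ln(N/K)\rceil)$ tends to $0$ for $c>c^*$ and to $1$ for $c<c^*$.*

**Corollary 7.** *In the setting of Theorem CS, let $c_{\rm eff}(\varepsilon)$ be the infimum of those $c$ for which some efficient decoder for $\lceil cK\ln(N/K)\rceil$ tests has $\lambda_{\rm ave}\le\varepsilon$ for all large $N$. Then $c_{\rm eff}(\varepsilon)$ is the same for all $\varepsilon\in(0,1)$.*

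**Remark:** The corollaries do not prove that any decoding problem is hard. They show that a weak computational converse is automatically a strong one, wherever the threshold lies. The degree of the polynomial running time depends on $\varepsilon$, $\varepsilon'$ and $\eta$.

Theorem 5 shows that the term $\lambda^*(n)$ in (8) cannot be removed. Letting $\eta\to0$, it also shows that no polynomial bound on the list size holds for all models without extra tests. The example uses very dense pools, and does not assert that (7) holds for every design.

## 4. PROOFS OF MAIN RESULTS

### 4.1. Proof of Lemma 1

We prove a reverse hypercontractive inequality, in the spirit of [11, 17], for the kernel $M$. Unlike the resampling kernel of [17], $M$ does not depend on $P$. Put

$$x_0:=nB/\bar\kappa,\qquad s:=\ln(1/\kappa),\qquad p:=\frac{s}{2\ln x_0}.$$

Since $x_0\ge56>e^4$, we have $p\le s/8<1$. We claim that for all $x\ge0$,

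$$\psi(x):=\frac{(\kappa x+\bar\kappa)^{-p}-1}p+\kappa\,\frac{x^p-1}p\le\frac x{x_0}. \tag{9}$$

Clearly $\psi(1)=0$. Since $x_0^p=e^{s/2}$ and $\kappa x_0+\bar\kappa\ge\kappa x_0$,

$$p\,\psi(x_0)\le e^{-s/2}\left[e^{ps}+1-2\cosh(s/2)\right]\le e^{-s/2}\left[2ps-s^2/4\right]\le0.$$

The sign of $\psi'(e^y)$ is that of $(1+p)\ln(\kappa e^y+\bar\kappa)-(1-p)y$. This convex function of $y$ vanishes at $0$, and it is nonpositive at some $y>0$ because $\psi(x_0)\le\psi(1)$. So $\psi$ increases on $[0,1]$, then decreases, and then increases. Hence $\psi\le0$ on $[0,x_0]$. For $x\ge x_0$ we have $\psi'(x)\le\kappa x_0^{p-1}\le1/x_0$. This proves (9).

Write $\|h\|_p:=P_*(h^p)^{1/p}$ and $\|h\|_{-p}:=P(h^{-p})^{-1/p}$, and use the same notation on product spaces. We next show that every bounded $h\ge0$ on $\Omega_*$ satisfies

$$\|Mh\|_{-p}\ge(1-\tfrac1n)\|h\|_p. \tag{10}$$

We may assume $\|h\|_p>0$, and scale $h$ so that $h(*)+P(h)/(nB)=1$. Then $Mh\ge(1-\frac1n)(\kappa h+\bar\kappa)$, since $Q\ge P/B$. By $\ln x\le x-1$, inequality (9) and $(x^p-1)/p\le x-1$,

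$$\ln\frac{\|h\|_p}{\|\kappa h+\bar\kappa\|_{-p}}\le P(\psi(h))+\bar\kappa\,\frac{h(*)^p-1}p\le\bar\kappa\left[\frac{P(h)}{nB}+h(*)-1\right]=0.$$

This gives (10).

To tensorize, note that concavity of the harmonic mean gives, for $H(\omega,z')\ge0$,

$$\big\|\,\|H\|_{p;\,\omega}\big\|_{-p;\,z'}\ge\big\|\,\|H\|_{-p;\,z'}\big\|_{p;\,\omega}.$$

Apply (10) in the first coordinate, exchange the norms by this inequality, and induct on the remaining coordinates. Since $f^p\ge f$, we obtain

$$\|G\|_{-p}\ge(1-\tfrac1n)^n\|f\|_p\ge\tfrac14\alpha^{1/p}.$$

By Markov's inequality for $G^{-p}$, we have $G\ge\frac14(\alpha\gamma)^{1/p}=\frac14x_0^{-r}$ with probability at least $1-\gamma$. □

### 4.2. Proof of Lemma 2

We tilt $P_*^n$ toward the set where $f$ is not small, and then realize the tilted law from genuine samples using few forgeries. Steering by a Doob martingale is used in [12], and sequential coupling goes back to Marton [6]. The function $\Psi$ comes from Gaussian isoperimetry; see [18] for a martingale treatment of that subject.

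We will choose a small $\tau<\min\{\alpha,1-\alpha,D^2\}$ and then a large integer $\ell$, both depending only on $(\alpha,\xi,D)$. All $o(1)$ terms refer to $n\to\infty$ and are uniform in $P,Q,B,f$ and $\beta\in[\beta_0,1]$.

**Step 1: A martingale with small increments.** Let $A_0:=\{f\ge1/n\}$, so that $P_*^n(A_0)\ge\alpha-1/n$. Obtain $A_{j+1}$ from $A_j$ by adding every $v$ with the following property: for some $t$, resampling $v_t$ from $P_*$ gives a point of $A_j$ with probability at least $n^{-2}$.

For fixed $t$, this property does not depend on $v_t$. Also $M(\cdot|z_t)\ge\frac{\bar\kappa}{nB}P_*$. Hence the set of $v$ having the property at $t$ has $M^n(\cdot|z)$-measure at most $(n^3B/\bar\kappa)M^n(A_j|z)$. Summing over $t$ gives $M^n(A_{j+1}|z)\le(nB)^5M^n(A_j|z)$ for large $n$. Therefore

$$G(z)\ge(nB)^{-5\ell-1}M^n(A_\ell|z). \tag{11}$$

Let $F:=\frac1\ell\sum_{j=0}^{\ell-1}\mathbf 1_{A_j}$, so that $\mathbf 1_{A_0}\le F\le\mathbf 1_{A_\ell}$. For $V\sim P_*^n$, put $m_t:=\mathbb E[F(V)|V^t]$ and $d_t:=m_t-m_{t-1}$, where $V^t=(V_1,\dots,V_t)$.

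Let $V'$ be $V$ with coordinate $t$ resampled. Conditioning on the other coordinates shows that

$$\Pr[V\in A_j,\ V'\notin A_{j+1}]\le n^{-2},$$

and likewise with $V$ and $V'$ exchanged. Outside these $2\ell$ events, $|F(V)-F(V')|\le1/\ell$. Since $d_t=\mathbb E[F(V)-F(V')|V^t]$, Jensen's inequality gives $\mathbb E(|d_t|-1/\ell)_+\le2\ell n^{-2}$.

Clip $d_t$ to $[-1/\ell,1/\ell]$, subtract the conditional mean of the clipped variable given $V^{t-1}$, and call the result $c_t$. The $c_t$ are martingale differences with $|c_t|\le2/\ell$ and $\mathbb E|c_t-d_t|\le4\ell n^{-2}$. Put

$$S_t:=\alpha+\sum_{i\le t}c_i,\qquad q_t:=\mathbb E[c_t^2|V^{t-1}].$$

We have $S_t-m_t\le1/n+\sum_i|c_i-d_i|$, so

$$P_*^n\left[\max_t(S_t-m_t)\ge\tau\right]\le\frac{4\ell+1}{n\tau}. \tag{12}$$

From now on, $m_t,c_t,S_t,q_t$ are regarded as fixed functions on $\Omega_*^n$.

**Step 2: The tilted law.** Let $\phi:=\Phi'$ and $\theta(x,e):=\sqrt e/\phi(\Phi^{-1}(x))$. With $a=\Phi^{-1}(x)$ and $b=a+\sqrt e$, the derivatives of $\Psi$ are

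$$\Psi_x=\frac{\phi(b)}{\phi(a)},\qquad\Psi_{xx}=-\frac{\sqrt e\,\phi(b)}{\phi(a)^2},\qquad\Psi_e=\frac{\phi(b)}{2\sqrt e}.$$

Hence

$$\theta\Psi_x+\tfrac12\Psi_{xx}-\theta^2\Psi_e=0. \tag{13}$$

Start with the budget $e_0:=D^2$, and define recursively

$$\theta_t:=\theta(S_{t-1},e_{t-1}),\qquad e_t:=e_{t-1}-\theta_t^2q_t.$$

Stop at the first time $\sigma$ at which $S_\sigma\notin(\tau,1-\tau)$, $e_\sigma\le\tau$ or $\sigma=n$. Set $\theta_t:=0$ for $t>\sigma$, and let $u_t:=1+\theta_tc_t$.

For $t\le\sigma$ we have $\sqrt\tau\le\theta_t\le D/\phi(\Phi^{-1}(\tau))$. So for large $\ell$ we have $|u_t-1|\le\frac12$, and up to time $\sigma$ the pair $(S_t,e_t)$ stays in the rectangle $[\frac\tau2,1-\frac\tau2]\times[\frac\tau2,D^2]$. On every path, therefore,

$$\sum_t\theta_t^2q_t\le D^2,\qquad\sum_{t\le\sigma}q_t\le D^2/\tau. \tag{14}$$

Let $\mu$ be the probability measure with density $\prod_tu_t$ with respect to $P_*^n$. Under $\mu$, given the past, $c_t$ has mean $\theta_tq_t$, second moment $q_t(1+O(1/\ell))$ and third absolute moment $O(q_t/\ell)$. The implied constants depend only on $\tau$ and $D$.

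The function $\Psi$ is smooth on the rectangle, and $q_t\le4/\ell^2$. By Taylor's theorem and (13), the increment of $\Psi(S_t,e_t)$ has conditional mean $O(q_t/\ell)$ for $t\le\sigma$. Summing and using (14),

$$\mathbb E_\mu\Psi(S_\sigma,e_\sigma)\ge\Psi(\alpha,D^2)-O(1/\ell). \tag{15}$$

Under $\mu$, the factor $u_t$ has conditional mean $1+\theta_t^2q_t$. By (14), $\mathbb E_\mu\prod_tu_t\le\exp(D^2)$. This is the second moment of the density under $P_*^n$. So (12) and the Cauchy–Schwarz inequality show that $\mathcal E:=\{S_\sigma-m_\sigma\ge\tau\}$ has $\mu(\mathcal E)=o(1)$.

There is no tilt after time $\sigma$, so $\mu(A_\ell|V^\sigma)\ge m_\sigma$. Outside $\mathcal E$ there are three cases.

- If $S_\sigma\le\tau$, then $\Psi(S_\sigma,e_\sigma)\le\Psi(\tau,D^2)$.
- If $S_\sigma\ge1-\tau$ or $e_\sigma\le\tau$, then $\Psi(S_\sigma,e_\sigma)\le S_\sigma+\sqrt\tau\le m_\sigma+2\sqrt\tau$.
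- Otherwise $\sigma=n$ and $F(V)=m_n>S_n-\tau>0$, so $V\in A_\ell$.

In each case $\mu(A_\ell|V^\sigma)\ge\Psi(S_\sigma,e_\sigma)-\Psi(\tau,D^2)-2\sqrt\tau$. Choosing $\tau$ small, then $\ell$ large, and then $n$ large, we conclude from (15) that

$$\mu(A_\ell)\ge\Psi(\alpha,D^2)-\xi/2. \tag{16}$$

**Step 3: Realizing the tilt.** We generate $Z\sim P^n$ and $V\sim\mu$ together, one coordinate at a time. Given the past, regard $u=u_t$ as a function of $V_t$. It satisfies

$$\kappa P(u)+\bar\kappa u(*)=1,\qquad\kappa P((u-1)^2)\le\theta_t^2q_t. \tag{17}$$

Let $\pi:=\min\{1,\kappa u\}$ and draw $Z_t\sim P$. With probability $\pi(Z_t)$, *keep* it by setting $V_t:=Z_t$. Otherwise draw $V_t$ from

$$R:=\frac{\bar\kappa u(*)\delta_*+(\kappa u-1)_+P}{w},\qquad w:=\bar\kappa u(*)+P((\kappa u-1)_+).$$

By (17), $w=P(1-\pi)$. So $V_t$ has conditional law $\pi P+wR=uP_*$, as required.

Call step $t$ a *forgery* if $Z_t$ is not kept and $V_t\ne*$. Since $(y-\beta)_+\le y^2/(4\beta)$ for all real $y$, a forgery has conditional probability

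$$P((\kappa u-1)_+)=\kappa P((u-1-\beta)_+)\le\frac{\theta_t^2q_t}{4\beta}. \tag{18}$$

By (14), these probabilities sum to at most $D^2/(4\beta)$ on every path. The number $J$ of forgeries differs from their sum by a martingale of variance at most $D^2/(4\beta)$. Chebyshev's inequality gives

$$\Pr[J>J_0]\le\xi/4,\qquad J_0:=\frac{D^2}{4\beta}+\frac D{\sqrt{\beta\xi}}. \tag{19}$$

**Step 4: Change of measure.** The kernel $M^n$ is the same procedure with $(\kappa,R_0)$ in place of $(\pi,R)$. Given $Z$, let $\Lambda$ be the likelihood ratio of the procedure in Step 3 to this one, for the keep decisions and $V$ jointly. Write $\Lambda=\Lambda_1\Lambda_2$, where $\Lambda_1$ comes from the decisions and $\Lambda_2$ from the draws from $R$.

The $t$-th factor of $\Lambda_1$ has conditional mean

$$P\left(\frac{\pi^2}\kappa+\frac{(1-\pi)^2}{\bar\kappa}\right)=1+\frac{P((\pi-\kappa)^2)}{\kappa\bar\kappa}\le1+\frac{\theta_t^2q_t}{\bar\kappa},$$

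by (17) and $|\pi-\kappa|\le\kappa|u-1|$. Thus $\mathbb E\Lambda_1\le\exp(D^2/\bar\kappa)$ by (14). Since $\bar\kappa\ge\beta_0/2$, we get $\Pr[\Lambda_1>n]=o(1)$.

Next, $w\ge\bar\kappa/2$ and $(\kappa u-1)_+\le\frac12$. So $dR/dR_0$ is at most $nB/\bar\kappa$ on $\Omega$, and at most $(1-1/n)^{-1}$ at $*$. Hence $\Lambda_2\le4(nB/\bar\kappa)^J$.

Put $\Lambda_0:=(nB)^{J_0+2}$, which exceeds $4n(nB/\bar\kappa)^{J_0}$ for large $n$. By (16) and (19), the event $\mathcal W:=\{V\in A_\ell,\ \Lambda\le\Lambda_0\}$ has probability at least $\Psi(\alpha,D^2)-3\xi/4-o(1)$. On the other hand, $\Pr[\mathcal W|Z]\le\Lambda_0M^n(A_\ell|Z)$. Therefore, for large $n$,

$$\Pr\left[M^n(A_\ell|Z)\ge\frac1{n\Lambda_0}\right]\ge\Pr[\mathcal W]-\frac1n\ge\Psi(\alpha,D^2)-\xi.$$

On this event, (11) gives $G(Z)\ge(nB)^{-(J_0+5\ell+4)}$. Since $\beta\le1$, (4) holds with $C=D/\sqrt\xi+5\ell+4$. □

### 4.3. Proofs of Theorems 3 and 4

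Fix $\mathcal K$, and take $P=P_{\mathcal K}$ and $B=2$. Let $f(v)$ be the probability that $g$ returns $\mathcal K$ on the first $T$ unerased entries of $v$, with $f(v)=0$ if there are fewer than $T$. Then

$$P_*^n(f)\ge(1-\varepsilon)\Pr[\mathrm{Bin}(n,\kappa)\ge T]. \tag{20}$$

Given the tests $Z$, each round returns $\mathcal K$ with probability $G(Z)$. So the list misses with probability at most $\mathbb E\exp(-LG(Z))$.

*Proof of Theorem 3.* If the mean of a binomial law is an integer, then it is a median [19]. So (20) is at least $(1-\varepsilon)/2$. Apply Lemma 1 with this value of $\alpha$ and with $\gamma=\varepsilon'/2$. Since $\bar\kappa\ge1/n$, condition (5) gives $LG\ge\ln(2/\varepsilon')$ with probability at least $1-\varepsilon'/2$. The miss probability is therefore at most $\varepsilon'$. □

*Proof of Theorem 4.* Choose $D>\Delta$ with $D^2<(1+\zeta)\Delta^2$. Since $\Psi(1-\varepsilon,\Delta^2)=1-\varepsilon'$, there are $\alpha<1-\varepsilon$ and $\xi>0$ with $\Psi(\alpha,D^2)-\xi>1-\varepsilon'$. Let $C$ be given by Lemma 2, and let $\eta<\frac12$ be so small that

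$$\frac{D^2}{4\eta}+\frac C{\sqrt\eta}+2\le\frac{(1+\zeta)\Delta^2}{4\eta}.$$

As $T\to\infty$, we have $\beta\to\eta$, and the binomial probability in (20) tends to $1$ by Chebyshev's inequality. So Lemma 2 applies with $\beta_0=\eta/2$. Its exponent $r$ is bounded, and $L\ge T^{r+1}$ for large $T$. On the event in (4), $LG\ge4^{-r}T\to\infty$. The miss probability is thus at most $1-\Psi(\alpha,D^2)+\xi+o(1)$, which is below $\varepsilon'$ for large $T$. No estimate depends on the model. □

### 4.4. Proof of Theorem 5

Put $m:=(\Delta/(2\eta))^2$. Let $a$ be the largest integer and $b$ the smallest integer such that

$$\Pr[\mathrm{Poi}(m)<a]<\varepsilon,\qquad\Pr[\mathrm{Poi}((1+\eta)m)\le b]>\varepsilon'. \tag{21}$$

As $\eta\to0$, the central limit theorem gives

$$a=m+\sqrt m\,(\Phi^{-1}(\varepsilon)+o(1)),\qquad b=(1+\eta)m+\sqrt m\,(\Phi^{-1}(\varepsilon')+o(1)).$$

Hence $a-b=\sqrt m(\Delta+o(1))-\eta m=(1+o(1))\Delta^2/(4\eta)$. Fix $\eta$ so small that $a-b-1\ge(1-\zeta)\Delta^2/(4\eta)$, and let $T\to\infty$.

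Define

$$s:=\left(\frac m{(1-\rho)T}\right)^{1/K},\qquad N:=\lceil s^{-(a-1/2)}\rceil,$$

and let the pool entries be i.i.d. Bernoulli$(1-s)$. A test is negative with probability $(1-\rho)s^K=m/T$. So the numbers of negative outcomes among $T$ and among $n$ tests converge in law to the two Poisson variables in (21).

For (a), use the COMP decoder [2], which outputs the items that lie in no negative pool. Its output contains $\mathcal K$. The outcomes are independent of the pool entries of the nondefective items. So, given $j\ge a$ negative tests, some nondefective is output with probability at most $Ns^j\le Ns^a=o(1)$. By (21), the error probability is below $\varepsilon$ for large $T$.

For (b), let $\mathcal K$ be uniform. Condition on the pools and on the randomness of the list decoder, both of which are independent of $\mathcal K$. At most $(n+1)^b$ outcome vectors have $b$ or fewer negative entries, and their lists together contain at most $L(n+1)^b$ sets. Hence

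$$\Pr[\text{miss}]\ge\Pr[\mathrm{Bin}(n,m/T)\le b]-\frac{L(n+1)^b}{\binom NK}. \tag{22}$$

We have $\binom NK\ge(N/K)^K=\Omega(T^{a-1/2})$. If $L\le T^{a-b-1}$, then the last term in (22) is $O(T^{-1/2})$. By (21), the miss probability then exceeds $\varepsilon'$ for large $T$. This proves (7). □

### 4.5. Proofs of the Corollaries

*Proof of Corollary 6.* The exponent in (5) is bounded, so the list of Theorem 3 can be built efficiently. Let $g'$ return its most likely member of size $K$, breaking ties lexicographically. Then $g'$ is right whenever the list contains $\mathcal K$ and the ML decoder with the same tie rule is right. This gives (8).

For (b), suppose that an efficient $g$ has $\lambda_{\rm ave}(g)\le\varepsilon<1$ for infinitely many $N$. Then (8) with $\varepsilon'=\varepsilon_0/2$ contradicts the hypothesis. □

*Proof of Corollary 7.* Likelihoods are compared by counting disagreements with the noiseless outcomes, so Corollary 6 applies. Suppose that $c$ is achievable efficiently with error probability $\varepsilon$. Theorem CS gives $c\ge c^*$, and hence $\lambda^*\to0$ at every $c'\in(c,2c)$. By (8), each such $c'$ is achievable efficiently with any fixed positive error probability. Thus $c_{\rm eff}(\varepsilon')\le c_{\rm eff}(\varepsilon)$ for all $\varepsilon,\varepsilon'\in(0,1)$. □

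## 5. GENERALIZATIONS

### 5.1. Other Models with Independent Samples

Section 4.3 treats each $\mathcal K$ separately and uses only $P_{\mathcal K}\le BQ$. So Theorems 3 and 4 hold for any family of i.i.d. sample laws bounded by $BQ$, provided that $g$ has error probability at most $\varepsilon$ at each parameter value. One replaces $2n^2$ by $Bn^2$ in (5), and the base $T$ by $BT$ in (6). Exact recovery may also be replaced by any other notion of an acceptable answer.

This covers 1-bit compressive sensing, with $B=2$, and low-rank matrix recovery over a finite field, with $B$ equal to the field size. A latent variable shared by all samples must be counted as part of the parameter.

### 5.2. Continuous Observations

The counting step of [3] needs discrete outcomes. As in [11], a bounded density suffices here. For example, let $Y$ be a signal of absolute value at most $A$ plus independent standard Gaussian noise. Forge covariates from their known law, and outcomes from the density proportional to $\sup_{|x|\le A}\phi(y-x)$. Then $B=1+2A/\sqrt{2\pi}$, so the list has polynomial size whenever $A$ is polynomial in $T$.

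## 6. CONCLUSION

For i.i.d. pools, a small fixed fraction $\eta$ of extra tests reduces the list in the blowing-up argument to size $T^{(1+o(1))\Delta^2/(4\eta)}$. No smaller exponent is valid for all designs. The constant $1/4$ comes from inequality (18), and a Poisson number of rare, informative tests attains it. Our proofs rely on independence of the tests, so they do not cover adaptive designs or designs with a constant number of tests per item.
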